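\documentclass{llncs}

\usepackage{amsmath,amssymb}

\newcommand{\Org}{\mathrm{O}}
\newcommand{\Rec}{\mathrm{R}}
\newcommand{\ttp}{\mathrm{TTP}}
\newcommand{\eoo}{\mathrm{EOO}}
\newcommand{\eor}{\mathrm{EOR}}
\newcommand{\abo}{\mathrm{AO}}
\newcommand{\abr}{\mathrm{AR}}
\newcommand{\reqa}{\mathrm{ABR}}
\newcommand{\reqr}{\mathrm{RES}}
\newcommand{\nro}{\mathrm{NRO}}
\newcommand{\nrr}{\mathrm{NRR}}
\newcommand{\bo}{\Box}
\newcommand{\diam}{\Diamond}
\newcommand{\im}{\Rightarrow}
\newcommand{\traces}[3]{[\![#1 \parallel #2 \parallel #3]\!]}

\begin{document}

\title{A Short Proof that Assume-Guarantee Solutions for Digital Contract
Signing are Attack-Free}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
We revisit the synthesis of two-party contract signing protocols in the model
of Chatterjee and Raman. In this model the trusted third party ($\ttp$) is
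silent until it gets a request, and messages to and from it are eventually
delivered. Their main theorem says that, for their LTL objectives, every
solution of \emph{assume-guarantee synthesis (AGS)} is \emph{attack-free}: no
coalition can meet its own objectives while defeating the objective of a
participant who follows the protocol. We give a short proof of this theorem
under the same assumptions. The original proof classifies the admissible
behaviors of the $\ttp$ and then examines coalitions by size. We replace the
classification by one observation: the agents can exchange their signatures
first and then replay any conversation with the $\ttp$. A single argument then
covers all coalitions. We also recover, in a few lines each, that
(a)~AGS solutions are fair; (b)~the ASW and GJM protocols, as modeled there,
are not solutions; and (c)~the KM protocol is a solution.
\end{abstract}

\section{Introduction}

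\noindent{\bf Digital contract signing.}
An originator $\Org$ and a recipient $\Rec$ want to trade signatures over a
network, and each suspects that the other will take a signature and leave.
In an optimistic protocol they first try to trade directly. If that stalls,
they ask a trusted third party ($\ttp$) to cancel the exchange or to finish it.
Examples are the protocols of Asokan, Shoup and Waidner (ASW)~\cite{ASW98},
of Garay, Jakobsson and MacKenzie (GJM)~\cite{GJM99}, and of Kremer and
Markowitch (KM)~\cite{MK01}.

\medskip\noindent{\bf Assume-guarantee solutions.}
Chatterjee and Raman~\cite{CR10,CR12} cast the design of such protocols as an
instance of assume-guarantee synthesis~\cite{CH07}. Each of the three
participants has an objective in Linear Temporal Logic (LTL). A protocol is a
solution if all objectives hold when everybody follows it, and if a participant
who follows it meets its objective whenever the other two objectives hold.
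Their main theorem is that every solution is attack-free. This does not follow
from the definition alone. A cheater who defeats both of the other participants
at once voids both of their guarantees, and the proof has to exclude this.

\medskip\noindent{\bf The existing proof.}
The proof in \cite[Sect.~5.3]{CR10} introduces three constraints on the
responses of the $\ttp$, concerning aborts, resolves and accountability.
One case analysis shows that they imply the objective of the $\ttp$.
A second shows that every solution obeys them, by building a witness trace for
each way of breaking each constraint. The theorem is then proved by cases on
the size of the coalition, with a further analysis of responses when the $\ttp$
deviates alone.

\medskip\noindent{\bf Our contributions.}
We keep the model, the objectives and the attacks of~\cite{CR10}. In
particular the $\ttp$ is \emph{reasonable} and its channels are
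\emph{resilient}, as recalled in Section~\ref{sec:model}. The results are due
to Chatterjee and Raman; we contribute simpler proofs.
\begin{enumerate}
\item We show that the conditional guarantee of the $\ttp$ implies an
unconditional one (Lemma~\ref{lem:replay}). The proof puts a completed exchange
in front of an arbitrary trace. It has no cases, and it never asks how the
$\ttp$ responds to a request.
\item We deduce that all solutions are attack-free (Theorem~\ref{theo:main}).
For any coalition, the objective of the $\ttp$ holds, then that of one agent,
and then that of the other.
\item We rederive the fairness of solutions and the status of the ASW, GJM and
KM protocols (Corollary~\ref{cor:fair} and Theorem~\ref{theo:existing}).
The main proof does not depend on these.
\end{enumerate}

\noindent{\bf Related works.}
The closest work is \cite{CR10} itself, and we know of no different proof of
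its theorem. We owe it two ingredients. First, the statement of
Lemma~\ref{lem:replay} is obtained there, under the name \emph{inviolability},
by combining the two case analyses above. The witness traces of that proof
already let the agents finish their exchange after a particular faulty
response. Our change is to run the exchange before anything else, so that one
construction serves every trace and the constraints are not needed. Second,
the remark that a $\ttp$ which is never contacted can do no harm is also made
there.

Kremer and Raskin~\cite{KR03} verified fair exchange protocols by means of
games, and assume-guarantee synthesis grew out of secure
equilibria~\cite{CHJ06}. Doomsday equilibria~\cite{CDFR13} and the strong
secure equilibria of Brice et al.~\cite{BRSSV24} are later notions that take
coalitions into account. Brice et al.\ show that a protocol admits no attack
exactly when each of its implementations is a strong secure equilibrium in
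which nobody is wronged. These notions resist coalitions by definition,
whereas here that resistance must be derived from the weaker assume-guarantee
conditions.

\section{Fair Non-repudiation Protocols}
\label{sec:model}

In this section we recall the model of \cite[Sects.~2, 4 and~5]{CR10}.
The channels are left implicit there; we write the delivery of a message as an
explicit step.

\medskip\noindent{\bf Messages and predicates.}
The participants are the two \emph{agents} $\Org$ and $\Rec$, and the $\ttp$.
Table~\ref{tab:messages} lists their messages, which we group into
\emph{direct messages}, \emph{requests} and \emph{replies}. Receiving a message
sets the predicates in the last column, and sending $m_1$ sets one more
predicate, $M_1$. Every predicate starts out false and stays true once set.

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|l|l|}
\hline
\multicolumn{2}{|l|}{\bf Message} & {\bf Route} & {\bf Meaning} &
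{\bf Prerequisite} & {\bf Receipt sets} \\
\hline\hline
direct & $m_1$ & $\Org \to \Rec$ & intent to sign & none & $\eoo$ \\
 & $m_2$ & $\Rec \to \Org$ & intent to sign & $m_1$ & $\eor$ \\
 & $m_3$ & $\Org \to \Rec$ & signature & $m_2$ & $\eoo_k^{\Org}$ \\
 & $m_4$ & $\Rec \to \Org$ & signature & $m_3$ & $\eor_k^{\Rec}$ \\
\hline
request & $a_1^{\Org}$ & $\Org \to \ttp$ & abort & none & $\reqa$ \\
 & $r_1^{\Org}$ & $\Org \to \ttp$ & resolve & $m_2$ & $\reqr$ \\
 & $r_1^{\Rec}$ & $\Rec \to \ttp$ & resolve & $m_1$ & $\reqr$ \\
\hline
reply & $a_2^{\Org}$ & $\ttp \to \Org$ & abort token & a request & $\abo$ \\
 & $a_2^{\Rec}$ & $\ttp \to \Rec$ & abort token & a request & $\abr$ \\
 & $r_2^{\Org}$ & $\ttp \to \Org$ & substitute signature & a request &
   $\eor$, $\eor_k^{\ttp}$ \\
 & $r_2^{\Rec}$ & $\ttp \to \Rec$ & substitute signature & a request &
   $\eoo$, $\eoo_k^{\ttp}$ \\
\hline
\end{tabular}
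\medskip
\caption{The messages. A participant can send a message only after receiving
its prerequisite.}
\label{tab:messages}
\end{table}

\medskip\noindent{\bf Traces, channels and scheduler.}
A \emph{trace} is an infinite sequence of steps. In each step one participant
either receives a message that was sent to it earlier, or makes a \emph{move}.
A move is to idle or to send a message; the $\ttp$ may send two replies in one
move. The moves open to a participant depend on its local state, which changes
only in its own steps. The channels between the agents are \emph{unreliable}:
a direct message may be delivered or lost. Those of the $\ttp$ are
\emph{resilient}: every request and reply that is sent is eventually received.
The scheduler is \emph{fair}: the turns may come in any order in which each
participant has infinitely many.

\medskip\noindent{\bf The most general participants.}
The symbols $\Org$, $\Rec$ and $\ttp$ also denote the participants before any
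protocol is imposed on them. A most general agent may always idle, and may
always send any of its messages whose prerequisite it has received. In
particular it may send requests after the signatures have been exchanged
\cite[caption of Fig.~1]{CR10}. As in~\cite{CR10}, the $\ttp$ is
\emph{reasonable}, even when it deviates from a protocol:
\begin{description}
\item[(T1)] it sends nothing until it has received a request;
\item[(T2)] it handles requests in order of arrival;
\item[(T3)] it eventually sends an abort token if its first request is an
abort;
\item[(T4)] it eventually sends a substitute signature if its first request is
a resolve.
\end{description}
Of these, the proof of the main theorem uses only (T1).

\medskip\noindent{\bf A protocol model.}
A \emph{refinement} of a participant restricts its moves, possibly with the
help of private memory, and always leaves at least one move. A \emph{protocol}
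is a triple $P' = (\Org', \Rec', \ttp')$ of refinements. We write
$\traces{\Org'}{\Rec'}{\ttp'}$ for its set of traces, over all fair schedulers
and all behaviors of the channels. We use the same notation when some
participants are most general. Since a refinement only removes moves, dropping
a prime can only enlarge the set of traces.

\medskip\noindent{\bf An attack model.}
Each participant $i$ has an objective $\varphi_i$, given in the next section.
Let $Y \subseteq \{\Org, \Rec, \ttp\}$. A \emph{$Y$-trace} of $P'$ is a trace
in which the members of $Y$ are most general, the others follow $P'$, and
$\varphi_i$ holds for all $i \in Y$. It is a \emph{$Y$-attack} if $\varphi_j$
fails for some $j \notin Y$. The protocol is \emph{attack-free} if it has no
$Y$-attack for any $Y$.

\section{LTL Specifications}
\label{sec:specifications}

In this section we state the objectives of \cite[Sect.~3]{CR10} and read them
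as conditions on the messages received in a trace.

\medskip\noindent{\bf Reading the formulas.}
A predicate $p$ stays true once set. Hence, at every position of a trace,
$\diam p$ says that $p$ is set at some time, and $\bo\neg p$ says that it is
never set. If $\psi$ is a Boolean combination of such formulas, then $\bo\psi$
is equivalent to $\psi$, and $\bo(p \im \psi)$ to $\diam p \im \psi$.
Inside a formula, we let the name of a message mean that this message is
received at some time.

\medskip\noindent{\bf Specifications for the agents.}
An agent wants the signature of the other agent, or a substitute with no abort
token, or an abort token while the other agent gets no signature. The
objectives are
\begin{align*}
\varphi_{\Org} = \diam M_1 \wedge \bo\bigl(&\diam\eor_k^{\Rec} \vee
 (\diam\eor_k^{\ttp} \wedge \bo\neg\abo) \\
 &\vee (\diam\abo \wedge \bo\neg\eoo_k^{\Org} \wedge
 \bo\neg\eoo_k^{\ttp})\bigr), \\
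\varphi_{\Rec} = \bo\bigl(\eoo \im \bigl(&\diam\eoo_k^{\Org} \vee
 (\diam\eoo_k^{\ttp} \wedge \bo\neg\abr) \\
 &\vee (\diam\abr \wedge \bo\neg\eor_k^{\Rec} \wedge
 \bo\neg\eor_k^{\ttp})\bigr)\bigr).
\end{align*}
By Table~\ref{tab:messages} they read as follows:
\begin{align}
\varphi_{\Org} &\equiv \diam M_1 \wedge
 \bigl(m_4 \vee (r_2^{\Org} \wedge \neg a_2^{\Org}) \vee
 (a_2^{\Org} \wedge \neg m_3 \wedge \neg r_2^{\Rec})\bigr), \label{eq:o} \\
\varphi_{\Rec} &\equiv \diam\eoo \im
 \bigl(m_3 \vee (r_2^{\Rec} \wedge \neg a_2^{\Rec}) \vee
 (a_2^{\Rec} \wedge \neg m_4 \wedge \neg r_2^{\Org})\bigr). \label{eq:r}
\end{align}

\medskip\noindent{\bf Specification for the $\ttp$.}
The objective $\varphi_{\ttp}$ is the conjunction of
\begin{align*}
&\bo\bigl((\reqa \vee \reqr) \im (\diam\abo \vee \diam\abr \vee
  \diam\eoo_k^{\ttp} \vee \diam\eor_k^{\ttp})\bigr), \\
&\bo\bigl(\eoo_k^{\ttp} \im (\diam\eor_k^{\ttp} \wedge \bo\neg\abo \wedge
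  \bo\neg\abr)\bigr), \\
&\bo\bigl(\eor_k^{\ttp} \im (\diam\eoo_k^{\ttp} \wedge \bo\neg\abo \wedge
  \bo\neg\abr)\bigr), \\
&\bo\bigl(\abo \im (\diam\abr \wedge \bo\neg\eoo_k^{\ttp} \wedge
  \bo\neg\eor_k^{\ttp})\bigr), \\
&\bo\bigl(\abr \im (\diam\abo \wedge \bo\neg\eoo_k^{\ttp} \wedge
  \bo\neg\eor_k^{\ttp})\bigr).
\end{align*}
The first line asks for a reply if there is a request. The others say that
each reply comes with its counterpart for the other agent and excludes the two
remaining replies. So $\varphi_{\ttp}$ holds exactly when the trace is one of
the following:
\begin{itemize}
\item \emph{quiet}: no request and no reply is received;
\item \emph{resolved}: the replies received are exactly $r_2^{\Org}$ and
$r_2^{\Rec}$;
\item \emph{aborted}: the replies received are exactly $a_2^{\Org}$ and
$a_2^{\Rec}$.
\end{itemize}

\section{Co-synthesis}

\noindent{\bf Assume-guarantee synthesis.}
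We identify a formula with the set of traces that satisfy it. The set
$P_{AGS}$ of solutions consists of the protocols $(\Org', \Rec', \ttp')$ with
\begin{align}
\traces{\Org'}{\Rec}{\ttp} &\subseteq
 (\varphi_{\Rec} \wedge \varphi_{\ttp}) \im \varphi_{\Org}, \label{ag:o} \\
\traces{\Org}{\Rec'}{\ttp} &\subseteq
 (\varphi_{\Org} \wedge \varphi_{\ttp}) \im \varphi_{\Rec}, \label{ag:r} \\
\traces{\Org}{\Rec}{\ttp'} &\subseteq
 (\varphi_{\Org} \wedge \varphi_{\Rec}) \im \varphi_{\ttp}, \label{ag:t} \\
\traces{\Org'}{\Rec'}{\ttp'} &\subseteq
 \varphi_{\Org} \wedge \varphi_{\Rec} \wedge \varphi_{\ttp}. \label{ag:all}
\end{align}
The next example shows that a proof of attack-freeness must use something
about contract signing in addition to these conditions.

\begin{example}
Take three processes, of which the first can raise a flag and the others can
only idle. Give the first the objective \emph{true}, and give each of the
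others the objective that the flag is never raised. The refinement that never
raises the flag meets the analogues of (\ref{ag:o})--(\ref{ag:all}). Yet the
first process can attack by raising it. \qed
\end{example}

\section{Protocol Co-synthesis}

In this section we prove the main theorem and then turn to the existing
protocols.

\subsection{Attack-Freeness of Assume-guarantee Solutions}

The $\ttp$ cannot tell whether the agents have already traded signatures. The
following lemma uses this to remove the premise from (\ref{ag:t}).

\begin{lemma}[Sign first, then replay]
\label{lem:replay}
If a refinement $\ttp'$ satisfies {\rm(\ref{ag:t})}, then
$\traces{\Org}{\Rec}{\ttp'} \subseteq \varphi_{\ttp}$.
\end{lemma}

\begin{proof}
Let $\tau \in \traces{\Org}{\Rec}{\ttp'}$. Form $\tau^*$ as follows. The agents
first send and receive $m_1, m_2, m_3, m_4$ in order. The steps of $\tau$
follow, with each sending or receipt of a direct message replaced by an idle
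step of the same agent.

After the opening exchange the agents hold the prerequisites of all requests.
Moreover $\ttp'$ takes the same sequence of steps as in $\tau$, requests and
replies are delivered as in $\tau$, and the order of turns is still fair.
Hence $\tau^* \in \traces{\Org}{\Rec}{\ttp'}$.

By (\ref{eq:o}) and (\ref{eq:r}), the opening exchange makes
$\varphi_{\Org} \wedge \varphi_{\Rec}$ true in $\tau^*$. So $\tau^*$ satisfies
$\varphi_{\ttp}$ by (\ref{ag:t}). But $\varphi_{\ttp}$ depends only on which
requests and replies are received, and these are the same in $\tau$ and
$\tau^*$. \qed
\end{proof}

\begin{theorem}[Chatterjee and Raman]
\label{theo:main}
In the model of Section~\ref{sec:model}, with the objectives of
Section~\ref{sec:specifications}, every protocol $P' \in P_{AGS}$ is
attack-free.
\end{theorem}

\begin{proof}
Let $\tau$ be a $Y$-trace of $P'$, for any $Y$. We show that $\tau$ satisfies
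all three objectives.
\begin{enumerate}
\item \emph{The objective of the $\ttp$ holds.}
This is given if $\ttp \in Y$, and is Lemma~\ref{lem:replay} otherwise. Thus
$\tau$ is resolved, aborted or quiet.

\item \emph{The objective of some agent holds.}
If $\tau$ is resolved, the second disjunct in (\ref{eq:r}) holds. If it is
aborted, the first or the third holds, since $\neg m_3$ implies $\neg m_4$.
Now let $\tau$ be quiet. We may assume that neither agent is in $Y$, as the
claim is given otherwise. The $\ttp$ receives nothing and, by (T1), only
idles. This is also what $\ttp'$ does when it receives nothing. So
$\tau \in \traces{\Org'}{\Rec'}{\ttp'}$, and (\ref{ag:all}) applies.

\item \emph{The objective of the other agent holds.}
This is given if that agent is in $Y$. Otherwise the agent follows $P'$, and
its condition (\ref{ag:o}) or (\ref{ag:r}) applies by steps 1 and~2. \qed
\end{enumerate}
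\end{proof}

We note the consequence for fairness. The non-repudiation evidences are
$\nro = \eoo \wedge (\eoo_k^{\Org} \vee \eoo_k^{\ttp})$ and
$\nrr = \eor \wedge (\eor_k^{\Rec} \vee \eor_k^{\ttp})$. \emph{Fairness} is the
formula $\bo(\nro \im \diam\nrr) \wedge \bo(\nrr \im \diam\nro)$.

\begin{corollary}
\label{cor:fair}
For every $P' \in P_{AGS}$ and every $Y$, all $Y$-traces of $P'$ satisfy
fairness.
\end{corollary}

\begin{proof}
By Table~\ref{tab:messages}, fairness says that $m_3 \vee r_2^{\Rec}$ holds if
and only if $m_4 \vee r_2^{\Org}$ does. All objectives hold by
Theorem~\ref{theo:main}. Now $m_3 \vee r_2^{\Rec}$ rules out the third disjunct
in (\ref{eq:o}), which leaves $m_4 \vee r_2^{\Org}$. Conversely, $m_4$ requires
$m_3$, and $r_2^{\Org}$ implies $r_2^{\Rec}$ by $\varphi_{\ttp}$. \qed
\end{proof}

\subsection{Analysis of Existing Protocols}

We take the three protocols as they are modeled in
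\cite[Table~1 and Sect.~5.4]{CR10}, and recall the rules that we need.

\medskip\noindent{\bf The ASW and GJM protocols.}
If the only request is a single $a_1^{\Org}$, then the $\ttp$ sends
$a_2^{\Org}$ and nothing else.

\medskip\noindent{\bf The KM protocol.}
The originator sends $m_1$ and waits a bounded time for $m_2$. If it does not
come, she sends $a_1^{\Org}$ and never sends $m_3$. If it comes, she sends
$m_3$, never aborts, and sends $r_1^{\Org}$ unless $m_4$ arrives within a
bounded time. The $\ttp$ answers only its first request. It sends both abort
tokens for an abort and both substitute signatures for a resolve. The rules of
the recipient will not matter.

\begin{theorem}[Chatterjee and Raman]
\label{theo:existing}
As modeled above, the KM protocol belongs to $P_{AGS}$, and the ASW and GJM
protocols do not.
\end{theorem}

\begin{proof}
For ASW and GJM, let $\Org$ send $m_1$ and $a_1^{\Org}$ while $\Rec$ sends
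nothing. The only reply is $a_2^{\Org}$, so $\varphi_{\ttp}$ fails. By
Lemma~\ref{lem:replay}, condition (\ref{ag:t}) fails.

For KM, conditions (\ref{ag:o})--(\ref{ag:all}) follow from three facts.
\begin{enumerate}
\item \emph{If the $\ttp$ follows KM, then $\varphi_{\ttp}$ holds.}
Its rule makes every trace quiet, resolved or aborted.
\item \emph{If $\Org$ follows KM, then $\varphi_{\ttp}$ implies
$\varphi_{\Org}$.}
She sends $m_1$. In a quiet trace she has sent no request, so she has received
$m_4$. In a resolved trace the second disjunct in (\ref{eq:o}) holds. In an
aborted trace the first request is $a_1^{\Org}$, by (T1) and (T4). So she never
sends $m_3$, and the third disjunct holds.
\item \emph{In every trace, $\varphi_{\Org} \wedge \varphi_{\ttp}$ implies
$\varphi_{\Rec}$.}
Resolved and aborted traces satisfy $\varphi_{\Rec}$, as in step~2 of the proof
of Theorem~\ref{theo:main}. In a quiet trace, (\ref{eq:o}) gives $m_4$ and
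hence $m_3$. \qed
\end{enumerate}
\end{proof}

\section{Conclusion}

In the model of Chatterjee and Raman, attack-freeness can be proved without
describing the solutions of assume-guarantee synthesis. The agents can meet
their objectives out of sight of the $\ttp$, so the $\ttp$ of a solution has to
meet its own in every trace. The guarantees of the agents then do the rest. We
have not treated the other results of~\cite{CR10}, such as the symmetric
protocol, which uses additional messages and stronger channels.

\begin{thebibliography}{10}

\bibitem{ASW98}
N.~Asokan, V.~Shoup, and M.~Waidner.
Asynchronous protocols for optimistic fair exchange.
In \emph{IEEE Symposium on Security and Privacy}, 1998.

\bibitem{BRSSV24}
L.~Brice, J.-F. Raskin, M.~Sassolas, G.~Scerri, and M.~van den Bogaard.
Pessimism of the will, optimism of the intellect: Fair protocols with malicious
but rational agents.
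arXiv:2405.18958, 2024.

\bibitem{CDFR13}
K.~Chatterjee, L.~Doyen, E.~Filiot, and J.-F. Raskin.
Doomsday equilibria for omega-regular games.
arXiv:1311.3238, 2013.

\bibitem{CH07}
K.~Chatterjee and T.~A. Henzinger.
Assume-guarantee synthesis.
In \emph{TACAS}, 2007.

\bibitem{CHJ06}
K.~Chatterjee, T.~A. Henzinger, and M.~Jurdzi\'nski.
Games with secure equilibria.
\emph{Theoretical Computer Science}, 365:67--82, 2006.

\bibitem{CR10}
K.~Chatterjee and V.~Raman.
Assume-guarantee synthesis for digital contract signing.
arXiv:1004.2697, 2010. Journal version in \emph{Formal Aspects of Computing},
26(4):825--859. Our references and comparisons are to the arXiv version.

\bibitem{CR12}
K.~Chatterjee and V.~Raman.
Synthesizing protocols for digital contract signing.
In \emph{VMCAI}, LNCS 7148, pages 152--168, 2012.

\bibitem{GJM99}
J.~A. Garay, M.~Jakobsson, and P.~MacKenzie.
Abuse-free optimistic contract signing.
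In \emph{CRYPTO}, 1999.

\bibitem{KR03}
S.~Kremer and J.-F. Raskin.
A game-based verification of non-repudiation and fair exchange protocols.
\emph{Journal of Computer Security}, 11(3), 2003.

\bibitem{MK01}
O.~Markowitch and S.~Kremer.
An optimistic non-repudiation protocol with transparent trusted third party.
In \emph{Information Security Conference (ISC)}, 2001.

\end{thebibliography}

\end{document}
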